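# High-dimensional Level Set Estimation with an Optimally Sized Trust Region

Claude

*Autonomous unpublished manuscript*

## Abstract

Trust regions are used in high-dimensional level set estimation to keep the Straddle heuristic from over-exploring, and a volume near $0.5^d$ has been reported to work best. We determine how the size of a central trust region governs classification accuracy over the whole cube, under a squared exponential prior with lengthscale $\ell$. For $\ell\propto\sqrt d$ and budgets of order $d^k$, we give two-sided bounds on the sample cost of every side length, and the exact learning curve in the limit of large noise. In that limit, the side $\min(1,2\ell\sqrt{k/d})$ is optimal among all adaptive algorithms. For a large fixed lengthscale and a threshold at the prior mean, every side other than $1/\sqrt3$ needs exponentially more samples in $d$ than random sampling. This includes the unrestricted Straddle heuristic.

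## 1 Introduction

Level set estimation (LSE) uses a limited number of noisy evaluations of $f$ to decide, for every input $x$, whether $f(x)\ge h$. A standard approach fits a Gaussian process (GP) and queries the maximizer of the Straddle acquisition function (Bryan et al., 2005). In high dimensions this rule is believed to over-explore.

TRLSE (Ngo et al., 2026) responds by maximizing Straddle inside boxes called trust regions (TRs). These boxes typically have little volume, so their samples mostly serve to classify points outside them. An ablation in that paper finds that an initial volume near $0.5^d$ works best, and that larger and smaller volumes both hurt once $d$ is large. Its accuracy bound does not involve the volume.

We ask: **how large should a trust region be if its samples are to classify the entire space?** To isolate the effect of size, we study one fixed TR at the center of the cube, with a known squared exponential kernel.

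The answer comes from a Poisson law. At distance $\ell\sqrt\theta$ from the center, the kernel's features of degree $k$ carry a fraction $e^{-\theta}\theta^k/k!$ of the prior variance. A budget of order $d^k$ is spent on learning these features, so its queries are most informative at $\theta=k$. Straddle, however, behaves as if it sampled the vertices of its box. A typical test point is at distance $\sqrt{d/12}$ from the center, and the vertices are at that distance when the side is $1/\sqrt3$.

We make three contributions.

1. For $\ell\propto\sqrt d$, we bound the sample cost of Straddle from both sides for every TR size, threshold and noise level, and find its exact learning curve for large noise (Theorem 4.3).
2. We identify the side for which this curve cannot be improved by any adaptive algorithm.
3. For shorter lengthscales, we show that the wrong side costs a factor exponential in $d/\ell^2$. Unrestricted Straddle remains at chance level long after the error of random sampling has vanished (Theorem 4.4).

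## 2 Related Works

**Level Set Estimation.** Gotovos et al. (2013), Inatsu et al. (2024) and Ngo et al. (2026) bound the error of Straddle-type rules through the maximum information gain. These are upper bounds, so they cannot show that a rule is worse than random sampling. Țifrea et al. (2023) prove such a failure in a different model: two-stage margin sampling for linear classifiers with fewer labels than dimensions.

**Over-exploration and Trust Regions.** The attraction of variance-driven rules to the boundary is well documented (Krause et al., 2008; Oh et al., 2018; Bånkestad et al., 2026). Doumont et al. (2026) prove it for linear kernels. Tang and Paulson (2026) use information gain to scale the local lengthscale with the TR diameter. Zhigljavsky and Noonan (2020) find that sampling a smaller concentric cube improves covering and quantization, which is the closest geometric precedent. To our knowledge, neither the sample cost of over-exploration nor an optimal TR size has been derived before.

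**High-dimensional Kernel Regression.** With random inputs, kernel methods learn one polynomial degree for each power of $d$ in the budget (Ghorbani et al., 2021; Donhauser et al., 2021), and the transitions are known precisely (Misiakiewicz, 2022; Hu and Lu, 2022). Our statements about random sampling are baselines in this tradition. The new difficulty is that each Straddle query depends on all earlier observations. We also use the determinant identity of Srinivas et al. (2010) and a Jensen bound in the style of Opper and Vivarelli (1999). The link between greedy variance and determinants goes back to Wynn (1970).

## 3 Methodology

### 3.1 Problem Definition

Let $\mathcal U$ be the uniform distribution on $\mathcal X=[-\frac12,\frac12]^d$. Let $f$ be a centered GP with kernel $K(x,x')=\exp(-|x-x'|^2/2\ell^2)$. A query $x_t\in\mathcal X$ returns $f(x_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$. Write $\mu_t$ and $\sigma_t^2$ for the posterior mean and variance after $t$ queries. The error is

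$$R_n=\mathbb E\,\mathcal U\{x:\mathbf 1(\mu_n(x)\ge h)\ne\mathbf 1(f(x)\ge h)\}.$$

Thresholding $\mu_n$ is the Bayes rule. Hence $R_n$ is non-increasing, and our lower bounds apply to every classifier built from the same data.

### 3.2 Straddle in a Trust Region

Fix $s\in(0,1]$ and $\beta>0$, and let $\mathcal T_s=[-\frac s2,\frac s2]^d$.

> **Algorithm STR($s$).** Query $n_0$ independent uniform points of $\mathcal T_s$, where $n_0\to\infty$ and $n_0=o(d)$. For $t>n_0$, query
> $$x_t\in\operatorname{argmax}_{x\in\mathcal T_s}\ \beta\sigma_{t-1}(x)-|\mu_{t-1}(x)-h|,$$
> with any measurable tie-breaking. Classify all of $\mathcal X$ using $\mu_n$.

This is the local step of TRLSE with one frozen region of volume $s^d$. STR(1) is the usual Straddle heuristic. **Random** draws its queries independently from $\mathcal U$.

We use the following notation.

- $\lambda=d/(12\ell^2)$ is the mean of $|x/\ell|^2$ under $\mathcal U$.
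- $\nu_s$ is the uniform distribution on the vertices of $\mathcal T_s$, where $|x/\ell|^2=3s^2\lambda$.
- $p_k(\theta)=e^{-\theta}\theta^k/k!$ and $S_k(\theta)=\sum_{j\ge k}p_j(\theta)$.
- $r_k=\binom{d+k-1}{k}$ is the number of monomials of degree $k$.

Unless stated otherwise, limits take $d\to\infty$ with $s,h,\beta,\sigma$ fixed.

## 4 Theoretical Analysis

The proofs are in Appendix A.

### 4.1 Ensuring Progress of Straddle

Straddle may give up variance in order to stay near the threshold. With dimension-scaled lengthscales, it nevertheless does as well as an average vertex.

**Lemma 4.1.** For fixed $\lambda$, STR($s$) satisfies

$$\sup_{t>n_0}\mathbb E\Big(\int\sigma_{t-1}^2\,d\nu_s-\sigma_{t-1}^2(x_t)\Big)_+\to0 .$$

### 4.2 Classification Accuracy at Polynomial Budgets

#### 4.2.1 Accuracy Definition

For a standard Brownian motion $B$, let

$$\Psi(v)=\Pr\{\mathbf 1(B_{1-v}\ge h)\ne\mathbf 1(B_1\ge h)\}.$$

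This is the error at a point whose posterior variance is deterministically $v$. It is continuous and strictly increasing on $[0,1]$. For $h=0$ it equals $\pi^{-1}\arcsin\sqrt v$.

**Definition 4.2.** For $k\ge1$ and $a\ge0$, put

$$\mathcal R_k(a)=\Psi\Big(S_{k+1}(\lambda)+\frac{p_k(\lambda)}{1+a}\Big).$$

The *degree-$k$ budget* of an algorithm is $n_k=\min\{n:R_n\le\mathcal R_k(1)\}$.

The target $\mathcal R_k(1)$ corresponds to learning all lower degrees and half of the variance of degree $k$.

#### 4.2.2 The Optimal Side Length

**Theorem 4.3 (Cost of each TR size).** Fix $\lambda>0$ and an integer $k\ge1$. Put $\theta=3s^2\lambda$ for STR($s$), and $\theta=\lambda$ for Random.

(a) With $c_k(\theta)=(\sigma^2+S_k(\theta))/p_k(\theta)$,

$$\frac{c_k(\theta)}{12\max(1,\theta/k)}\le\liminf\frac{n_k}{r_k}\le\limsup\frac{n_k}{r_k}\le4c_k(\theta).$$

(b) For $a>0$ and $n=\lfloor a\sigma^2r_k\rfloor$,

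$$\lim_{\sigma\to\infty}\ \limsup_{d\to\infty}\ \big|R_n-\mathcal R_k(a\,p_k(\theta))\big|=0 .$$

(c) For every $\sigma$ and the same $n$, every adaptive algorithm on $\mathcal X$ satisfies

$$\liminf R_n\ge\mathcal R_k(a\,p_k(\theta_*)),\qquad\theta_*=\min(k,3\lambda).$$

The curve in (b) meets the bound in (c) exactly when the side is

$$s_*=\min\big(1,\ 2\ell\sqrt{k/d}\,\big).$$

At every fixed noise level, (a) and (c) put STR($s_*$) within a factor $4(1+\sigma^{-2})$ of the best possible degree-$k$ budget.

**Proof sketch.** We track the unlearned fraction of the degree-$k$ features. Lemma 4.1 bounds its decrease per query from both sides. For large noise, a determinant inequality forces almost every query to lie at nearly the vertex radius and to be used with full efficiency.

### 4.3 An Exponential Price for the Wrong Side Length

Define

$$\Lambda(s)=3s^2-1-\log(3s^2).$$

This function is positive except at $s=1/\sqrt3$, and $\Lambda(1)=2-\log3\approx0.90$. When $k=\lambda$, the large-noise cost of STR($s$) relative to Random in Theorem 4.3 is exactly $e^{\lambda\Lambda(s)}$.

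The loss persists when $\lambda$ grows with $d$. Here we place the threshold at the prior mean.

**Theorem 4.4 (Exponential separation).** Let $h=0$ and $N=(12e\ell^2)^\lambda$. For each $s\in(0,1]$ and $\eta\in(0,1)$ there is $\ell_0$ such that the following hold whenever $\ell_0\le\ell=o(\sqrt d/\log d)$.

(a) Every algorithm has $R_n\to\frac12$ if $n\le Ne^{-\eta\lambda}$. Random has $R_n\to0$ if $n\ge Ne^{\eta\lambda}$.

(b) STR($s$) has $R_n\to\frac12$ if $n\le Ne^{(\Lambda(s)-\eta)\lambda}$.

(c) If also $\ell\ge d^{1/3}$, then STR($1/\sqrt3$) has $R_n\to0$ for $n\ge Ne^{\eta\lambda}$.

For fixed $\ell$, the parameter $\lambda$ is proportional to $d$. Unrestricted Straddle then needs $e^{\Omega(d)}$ times as many samples as Random. In the range of (c), the volume $3^{-d/2}\approx0.577^d$ removes the exponential loss, and no other volume $s^d$ with fixed $s$ does.

**Proof sketch.** A small TR receives too little signal from degrees near $\lambda$. A large TR keeps offering points with almost full variance and almost zero mean. Straddle must therefore query almost unexplained points, and few such queries can carry much weight on degrees near $\lambda$.

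### 4.4 Practical Considerations

Theorem 4.3 tolerates a uniform additive $o(1)$ error in maximizing the acquisition function. For large TRs, Theorem 4.4(b) relies on exponentially small differences in acquisition value, which a numerical optimizer may not resolve. Both theorems also hold for maximum-variance sampling, since the steps that control $|\mu-h|$ are then unnecessary.

## 5 Numerical Illustration

Ngo et al. (2026) use the lengthscale prior of Hvarfner et al. (2024). Its mode is $e^{\sqrt2-3}\sqrt d$, which gives $\lambda\approx2$. The table evaluates $p_k(\theta_*)/p_k(\theta)$ at $\lambda=2$. This is the large-noise budget relative to the best adaptive algorithm. No simulation is involved.

| Budget | $s_*$ | $s=0.2$ | $s=0.5$ | $s=0.8$ | $s=1$ | Random |
|---|---|---|---|---|---|---|
| $n\asymp d$ | 0.41 | 1.95 | 1.10 | 4.46 | 24.7 | 1.36 |
| $n\asymp d^2$ | 0.58 | 11.9 | 1.08 | 1.71 | 6.07 | 1.00 |

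The volume $0.5^d$ is within 10% of optimal in both rows. This agrees with the TRLSE ablation but does not derive it, since that experiment uses many moving regions and fitted Matérn kernels.

## 6 Conclusion

In this model, a trust region sets the effective radius at which Straddle samples, and that radius determines how fast each degree is learned. This yields an optimal side length and an exponential price for over-exploration. Matérn kernels and moving regions remain open. So do matching upper bounds for Straddle in the regime of Theorem 4.4, beyond part (c).

## Appendix A: Proofs of the Theoretical Results

### A.1 Auxiliary Results

We write points in the coordinates $z=x/\ell$. The kernel has the standard unit-norm feature map

$$\phi(z)=\big(e^{-|z|^2/2}z^{\mathbf m}/\sqrt{\mathbf m!}\big)_{\mathbf m\in\mathbb N_0^d}.$$

Let $P_j$ project onto total degree $j$, and define $P_{\le j}$, $P_{>j}$ and so on accordingly. Then $P_j$ has rank $r_j$, and $\|P_j\phi(z)\|^2=p_j(|z|^2)$. Put $\phi_t=\phi(z_t)$, $\theta_t=|z_t|^2$, and

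$$A_t=\sigma^{-2}\sum_{i\le t}\phi_i\otimes\phi_i,\qquad\Sigma_t=(I+A_t)^{-1},\qquad Q_t=I-\Sigma_t,$$

$$w_t=\Sigma_{t-1}\phi_t,\qquad v_t=\langle\phi_t,w_t\rangle=\sigma_{t-1}^2(z_t).$$

The function $\sigma_t=\|\Sigma_t^{1/2}\phi\|$ is 1-Lipschitz in $z$. The Poincaré inequality on $\mathcal X$ therefore gives, for every design,

$$\operatorname{Var}_{\mathcal U}(\sigma_t)\le\ell^{-2}.\tag{1}$$

Since $0\preceq\Sigma_{t-1}\preceq I$,

$$\|w_t\|^2\le v_t,\qquad\|\phi_t-w_t\|^2\le1-v_t.\tag{2}$$

By the Sherman–Morrison formula, every orthogonal projection $P$ satisfies

$$\operatorname{tr}(PQ_n)=\sum_{t\le n}\frac{\|Pw_t\|^2}{\sigma^2+v_t}\le\min(n,\operatorname{rank}P).\tag{3}$$

**Lemma A.1 (From variance to error).** Let $X\sim\mathcal U$ be independent of the data. For every algorithm and $v\in[0,1]$,

$$\Psi(v)-\Pr(\sigma_n^2(X)<v)\le R_n\le\Psi(v)+\Pr(\sigma_n^2(X)>v).$$

*Proof.* Fix $x$ and put $\tau_t=1-\sigma_t^2(x)$. We have $\mu_t(x)-\mu_{t-1}(x)=g_t\xi_t$, where $\xi_t$ is the standardized innovation of observation $t$. The coefficient $g_t$ is known before that observation, and $g_t^2=\tau_t-\tau_{t-1}$.

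We may thus generate the experiment from a Brownian motion by setting $\xi_t=(B_{\tau_t}-B_{\tau_{t-1}})/g_t$, using an independent normal when $g_t=0$. Include all auxiliary randomness in $\mathcal F_0$. Then $\tau_n$ is a stopping time and $\mu_n(x)=B_{\tau_n}$.

Let $L_u$ be the smaller of $\Pr(B_1\ge h\mid\mathcal F_u)$ and its complement. This is a supermartingale with values in $[0,\frac12]$. The error at $x$ is $\mathbb EL_{\tau_n}$, and $\Psi(v)=\mathbb EL_{1-v}$. Optional stopping gives

$$\mathbb EL_{\tau_n\vee(1-v)}\le\mathbb EL_{\tau_n}\le\mathbb EL_{\tau_n\wedge(1-v)}.$$

The outer terms differ from $\Psi(v)$ by at most $\Pr(\tau_n>1-v)$ and $\Pr(\tau_n<1-v)$, respectively. Integrate over $x$. ∎

**Lemma A.2 (Product measures).** Let $\nu$ be a distribution on $\mathcal X$ with independent, identically distributed, symmetric coordinates. Put $\theta=\int|z|^2d\nu$.

(i) Suppose $\lambda\le\sqrt d$, and let $\mathbf m$ have independent Bernoulli($\theta/d$) entries. Uniformly over $0\preceq\Sigma\preceq I$,

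$$\int\langle\phi,\Sigma\phi\rangle d\nu=\mathbb E\,\Sigma_{\mathbf{mm}}+O(\lambda/\sqrt d).$$

For fixed $\lambda$ and $\theta$, this equals $\sum_jp_j(\theta)\operatorname{tr}(P_j\Sigma)/r_j+o(1)$.

(ii) Let $q=\frac12\int(1-e^{-2z_1^2})d\nu$. Let $\Pi_{<j}$ and $\Pi_{\ge j}$ project onto the monomials with fewer than $j$, and at least $j$, odd exponents. The operator $\int\phi\otimes\phi\,d\nu$ commutes with these projections. For every $Q\succeq0$,

$$\int\|\Pi_{<j}\phi\|^2d\nu=\Pr(\mathrm{Bin}(d,q)<j),\qquad\int\|Q^{1/2}\Pi_{\ge j}\phi\|^2d\nu\le q^j(1-q)^{d-j}\operatorname{tr}Q.$$

*Proof.* (i) Restrict $\phi$ to $\mathbf m\in\{0,1\}^d$. By sign symmetry, its second-moment matrix is diagonal with entries $a_0^{d-|\mathbf m|}a_1^{|\mathbf m|}$, where

$$a_0=\mathbb Ee^{-z_1^2}=1-\theta/d+O(\lambda^2/d^2),\qquad a_1=\mathbb Ez_1^2e^{-z_1^2}=\theta/d+O(\lambda^2/d^2).$$

These entries differ from the Bernoulli probabilities by $O(\lambda^2/d)$ in total. The omitted part of $\phi$ therefore has mean squared norm $O(\lambda^2/d)$, and Cauchy–Schwarz gives the first claim. The second follows from the Poisson limit of the binomial and $\binom dj/r_j\to1$.

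(ii) Group monomials by the set $J$ of coordinates with odd exponent. Sign symmetry makes the second-moment operator block diagonal. Block $J$ has trace $q^{|J|}(1-q)^{d-|J|}$. This trace bounds the norm of the block, and it decreases in $|J|$ because $q\le\frac12$. ∎

### A.2 Proof of Lemma 4.1

We show that most vertices lie near a point where $\mu_{t-1}=h$. Put $\theta=3s^2\lambda$, and fix $\varepsilon\in(0,1)$ and an integer $m$.

The first $m$ queries satisfy $|z_i|^2\to\theta/3$ and $\langle z_i,z_j\rangle\to0$ in probability for $i\ne j$. Write $\mu_m=\sum_{i\le m}c_iK(\cdot,x_i)$. The vector $c$ converges in law to

$$\mathcal N\big(0,(\gamma I+e^{-\theta/3}\mathbf 1\mathbf 1^\top)^{-1}\big),\qquad\gamma=1-e^{-\theta/3}+\sigma^2 .$$

Under this law, $\operatorname{Var}(\sum c_i)\le e^{\theta/3}$, and $m^{-1}\sum|c_i|\to\sqrt{2/(\pi\gamma)}$ in probability as $m\to\infty$.

Let $G$ be the vertex whose coordinate signs agree with those of $\sum_i\operatorname{sign}(c_i)z_i$. Apply the law of large numbers to each of the $2^m$ possible sign patterns of $c$. This gives

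$$\langle G,z_i\rangle-\operatorname{sign}(c_i)\,\omega_m\to0,\qquad\omega_m=\frac\theta m\,\mathbb E|U_1+\dots+U_m|\asymp m^{-1/2},$$

where the $U_i$ are independent and uniform on $[-1,1]$.

Draw $Z\sim\nu_s$ independently, and put $Z^\pm=(1-\varepsilon)Z\pm\varepsilon G$. Both points lie in the TR. The inner products of $Z$ with $G$ and with the $z_i$ tend to zero, so

$$\mu_m(Z^\pm)=\Gamma\Big[\cosh(\varepsilon\omega_m)\sum c_i\pm\sinh(\varepsilon\omega_m)\sum|c_i|\Big]+o_P(1)$$

for a constant $\Gamma\in[e^{-\theta},1]$. Hence $\pm\mu_m(Z^\pm)\to\infty$ in probability as first $d\to\infty$ and then $m\to\infty$.

For $t>n_0\ge m$, the martingale property gives $\mathbb E(\mu_{t-1}(Z^\pm)-\mu_m(Z^\pm))^2\le1$. Thus $\mu_{t-1}(Z^-)<h<\mu_{t-1}(Z^+)$ with a probability that tends to one in the same limit, uniformly in $t$.

On this event, $\mu_{t-1}=h$ at some point of the segment $[Z^-,Z^+]$. That point is within $2\varepsilon\sqrt\theta$ of $Z$. Comparing its acquisition value with that of $z_t$ yields

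$$\sqrt{v_t}\ge\sigma_{t-1}(Z)-2\varepsilon\sqrt\theta .$$

This inequality does not involve $m$, and $\varepsilon$ is arbitrary. So $\sup_{t>n_0}\mathbb E(\sigma_{t-1}^2(Z)-v_t)_+\to0$. Jensen's inequality over $Z$ finishes the proof. ∎

### A.3 Proof of Theorem 4.3

Let $n=\lfloor\alpha r_k\rfloor$ with $\alpha>0$ fixed, and put $u_{j,t}=\operatorname{tr}(P_j\Sigma_t)/r_j$. These quantities are non-increasing in $t$, and $u_{j,t}\ge1-t/r_j$ by (3). Abbreviate $u_t=u_{k,t}$, $p=p_k(\theta)$ and $S=S_k(\theta)$. By (1) and Lemma A.2(i), every algorithm satisfies

$$\sigma_n^2(X)=\sum_{j<k}p_j(\lambda)u_{j,n}+p_k(\lambda)u_n+S_{k+1}(\lambda)+o_P(1).\tag{4}$$

**Part (c).** Put

$$b_t=\frac{\operatorname{tr}(P_kA_t)}{r_k}=\frac1{\sigma^2r_k}\sum_{i\le t}p_k(\theta_i).$$

For a unit vector $e$, we have $\langle e,\Sigma_te\rangle\ge1/(1+\langle e,A_te\rangle)$. Averaging over a basis of degree $k$ and using convexity gives

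$$u_t\ge1/(1+b_t).\tag{5}$$

On $[0,3\lambda]$ the function $p_k$ is largest at $\theta_*$. So $b_n\le a\,p_k(\theta_*)$ when $\alpha=a\sigma^2$. Now apply (4) and Lemma A.1.

**Lower degrees are learned early.** Both STR($s$) and Random satisfy, uniformly in $t>n_0$,

$$\theta_t\le\theta+o_P(1),\qquad v_t\ge\sum_jp_j(\theta)u_{j,t-1}-o_P(1).\tag{6}$$

This follows from Lemma A.2(i), together with Lemma 4.1 for STR($s$), or (1) and the law of large numbers for Random. Expanding the square and using (2) gives

$$\|P_{\ge k}(\phi_t-w_t)\|^2\le S_k(\theta_t)-v_t+2\|P_{<k}w_t\|.\tag{7}$$

By (3), $\sum_t\|P_{<k}w_t\|^2=O(d^{k-1})$. Choose $t_0$ with $n_0+d^{k-1}\ll t_0\ll r_k$. Some deterministic $t\in(n_0,t_0]$ then has $\mathbb E\|P_{<k}w_t\|^2\to0$.

At that time (7) gives $v_t\le S+o_P(1)$, while $u_{j,t-1}\to1$ uniformly over $j\ge k$. By (6), $u_{j,t_0}\to0$ in probability for each $j<k$. The first sum in (4) thus vanishes, and by Lemma A.1 it remains to estimate $u_n$.

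By Markov's inequality, with probability tending to one, all but $o(n)$ steps $t\le n$ satisfy

$$\theta_t\le\theta+o(1),\qquad\|P_{<k}w_t\|=o(1),\qquad v_t\ge S_{k+1}(\theta)+p\,u_{t-1}-o(1),\tag{8}$$

with deterministic error terms. Call these steps regular. By (2) and (3), the other steps change $u_t$ by $o(1)$ in total. At a regular step, (7) gives $v_t\le S+o(1)$.

**Upper bound in (a).** Take a regular step and write $u=u_{t-1}$. By (2), $\langle P_{>k}\phi_t,w_t\rangle\le(S_{k+1}(\theta_t)+v_t)/2$. Splitting $v_t=\langle\phi_t,w_t\rangle$ by degree gives

$$2\sqrt{p_k(\theta_t)}\,\|P_kw_t\|\ge\Delta_t-o(1),\qquad\Delta_t:=S_{k+1}(\theta)+pu-S_{k+1}(\theta_t).$$

Both $S_{k+1}$ and $F_u:=S_{k+1}+up_k=(1-u)S_{k+1}+uS_k$ are increasing. Hence $\Delta_t\ge u\max(p,p_k(\theta_t))-o(1)$, and so $\|P_kw_t\|\ge u\sqrt p/2-o(1)$. By (3),

$$r_k(u_{t-1}-u_t)\ge\frac{u_{t-1}^2}{4c_k(\theta)}-o(1).$$

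Summing the increments of $1/u_t$ while $u_t$ stays above $(1+\alpha/(4c_k(\theta)))^{-1}$ shows that $u_n$ is at most this value plus $o(1)$. The value is below $\frac12$ when $\alpha>4c_k(\theta)$.

**Lower bound in (a).** Put $M=\max(1,\theta/k)$. Take a regular step with $u_{t-1}\ge\frac12$, and let $D=S-S_k(\theta_t)\ge-o(1)$. By (8), $v_t\ge S-p/2-o(1)\ge S/2-o(1)$. So (7) gives

$$\|P_k(\phi_t-w_t)\|^2+D\le p/2+o(1).$$

We have $S_k'=p_{k-1}$ and $-p_k'(y)=(y/k-1)p_{k-1}(y)$. Integrating from $\theta_t$ to $\theta$ gives $p_k(\theta_t)\le p+(M-1)D+o(1)$. Therefore

$$\|P_kw_t\|^2\le2p_k(\theta_t)+2\|P_k(\phi_t-w_t)\|^2\le3Mp+o(1).$$

By (3), $r_k(u_{t-1}-u_t)\le6M/c_k(\theta)+o(1)$. If $\alpha<c_k(\theta)/(12M)$, then $u_n$ exceeds $\frac12$ by a positive constant. This proves (a).

**Part (b).** Let $\alpha=a\sigma^2$. The matrix determinant lemma gives

$$\log\det(I+A_n)=\sum_t\log(1+v_t/\sigma^2)\ge\sigma^{-2}\sum_tv_t-\frac n{2\sigma^4}.$$

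For an upper bound, apply Hadamard's inequality in the monomial basis. Use concavity on degree $k$, and $\log(1+y)\le y$ on higher degrees. This gives

$$\log\det(I+A_n)\le O(d^{k-1}\log d)+r_k\log(1+b_n)+\sigma^{-2}\sum_tS_{k+1}(\theta_t).$$

Also, $r_k\log(1+b_n)\le\sigma^{-2}\sum_tp_k(\theta_t)/(1+b_{t-1})$. Combining these three bounds with (8),

$$\frac1n\sum_t\Big[F_{u_{t-1}}(\theta)-F_{u_{t-1}}(\theta_t)\Big]+\frac1n\sum_tp_k(\theta_t)\Big[u_{t-1}-\frac1{1+b_{t-1}}\Big]\le\frac1{2\sigma^2}+o(1).$$

The second bracket is nonnegative by (5). At regular steps the first is at least $-o(1)$. When $\theta_t\le\theta-\varepsilon$, it is at least a positive constant depending only on $\varepsilon,\theta,k$.

Let $d\to\infty$ and then $\sigma\to\infty$. Outside a vanishing fraction of steps we obtain $\theta_t\to\theta$, and consequently $u_{t-1}-1/(1+b_{t-1})\to0$. The first limit implies $b_t-ap\,t/n\to0$ uniformly in $t$.

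Apply the second limit at a step with $t/n\to1$ and use monotonicity to get $u_n\le1/(1+ap)+o(1)$. Inequality (5) gives the reverse bound. Equation (4) and Lemma A.1 conclude. ∎

### A.4 Proof of Theorem 4.4

Put $\kappa=\lambda/d=1/(12\ell^2)$, $\rho=3s^2$ and $\Lambda=\Lambda(s)$, so that $N=(e/\kappa)^\lambda$. Choose $\delta\le\frac14$ small in terms of $s$ and $\eta$. Then choose $\ell_0$ large, which makes $\kappa$ small in terms of $\delta$.

Write $Y\lesssim Y'$ if $Y\le e^{C\delta\lambda}Y'$ for all large $d$, where $C$ depends only on $s$. Since $\lambda\gg\log^2d$, polynomial factors in $d$ are absorbed. Fix a sequence $g$ with $\sqrt\lambda\ll g\ll\lambda/\log d$. Let $W$ project onto the degrees from $k_-=\lfloor(1-\delta)\lambda\rfloor$ to $k_+=\lceil(1+\delta)\lambda\rceil$.

**Step 1: A criterion for chance-level error.** We claim that

$$\operatorname{tr}(WQ_n)\lesssim Ne^{-\eta\lambda}\ \text{ with probability tending to one}\quad\Longrightarrow\quad R_n\to\tfrac12.\tag{9}$$

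Under $\mathcal U$, a Poisson variable with parameter $|z|^2$ has mean $\lambda$ and variance $O(\lambda)$. So $\int\|(I-W)\phi\|^2d\mathcal U\to0$.

Apply Lemma A.2(ii) to $\mathcal U$ and $WQ_nW$, with $q=\kappa(1+O(\kappa))$ and $j=\lfloor dq-g\rfloor$. The binomial probability tends to zero. With $H$ denoting binary entropy,

$$-\log\big(q^j(1-q)^{d-j}\big)=dH(q)+O(g\log d)=\log N+O(\lambda\kappa\log(1/\kappa))+o(\lambda).$$

Hence

$$\int(1-\sigma_n^2)\,d\mathcal U\le o(1)+e^{\delta\lambda}\operatorname{tr}(WQ_n)/N.$$

Lemma A.1 gives (9).

**Step 2: Part (a).** The first claim follows from (9), because $\operatorname{tr}Q_n\le n$.

For the second, let $k=\lceil\lambda+g\rceil$. Then $P_{\le k}$ has rank $\binom{d+k}k\le(e(d+k)/k)^k\lesssim N$. If $n\ge Ne^{\eta\lambda}$, then (2) and (3) give, for every algorithm,

$$\frac1n\sum_{t\le n}\big(\|P_{\le k}\phi_t\|-\sqrt{1-v_t}\big)_+^2\le\frac{(1+\sigma^2)\operatorname{rank}P_{\le k}}n\to0.\tag{10}$$

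For Random, $\|P_{\le k}\phi_t\|\to1$ in probability. Thus $\mathbb E\int\sigma_n^2d\mathcal U\le n^{-1}\sum_t\mathbb Ev_t\to0$, and Lemma A.1 applies.

**Step 3: Part (b) for $\rho\le1$.** The case $\rho=1$ is contained in (a). For $\rho<1$, use $Q_n\preceq A_n$ and the Poisson Chernoff bound:

$$\operatorname{tr}(WQ_n)\le n\sigma^{-2}S_{k_-}(\rho\lambda)\lesssim ne^{-\Lambda\lambda}\le Ne^{-\eta\lambda}.$$

Now apply (9).

**Step 4: The posterior mean on the vertices.** From here on, $q=\frac12(1-e^{-2\rho\kappa})$ is the parameter of $\nu_s$ in Lemma A.2(ii). The variance of $\int f\,d\nu_s$ is $(1-q)^d$. By Doob's inequality, the event

$$\mathcal E=\Big\{\sup_t\int\mu_t^2d\nu_s\le\log d,\quad\sup_t\Big(\int\mu_t\,d\nu_s\Big)^2\le(1-q)^d\log d\Big\}$$

has probability at least $1-2/\log d$. The remaining arguments are deterministic given the data on $\mathcal E$.

Draw $Z,Z'\sim\nu_s$ independently, and join them by changing coordinates $1,\dots,d$ in order. We call this the random path. Each of its vertices is uniform, and its $i$-th piece lies in a uniform edge of direction $i$.

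Suppose $\Pr(\mu_t(Z)\mu_t(Z')<0)\le\omega$. Then one of the sets $\{\mu_t>0\}$ and $\{\mu_t<0\}$ has $\nu_s$-measure at most $\sqrt\omega$. Cauchy–Schwarz on that set gives

$$\int|\mu_t|\,d\nu_s\le\sqrt{\log d}\,\big(e^{-dq/2}+2\omega^{1/4}\big).\tag{11}$$

**Step 5: Part (b) for $\rho>1$.** Here $\Lambda<1$, so $n\le Ne^\lambda$. We first show that, on $\mathcal E$,

$$1-v_t\lesssim e^{-\Lambda\lambda}\quad\text{for all }n_0<t\le n.\tag{12}$$

Put $Q=Q_{t-1}$. On an edge of direction $i$, the vector $\phi$ is the tensor product of a varying unit vector and the fixed feature vector $\phi'$ of the other $d-1$ coordinates. Let $Q'$ be the partial trace of $Q$ over coordinate $i$, so that $\operatorname{tr}Q'\le n$. Everywhere on the edge,

$$\sqrt{1-\sigma_{t-1}^2}=\|Q^{1/2}\phi\|\le\|\Pi_{<k_+}\phi'\|+\|Q'^{1/2}\Pi_{\ge k_+}\phi'\|.$$

The first term is the same on all edges. Its square is $\Pr(\mathrm{Bin}(d-1,q)<k_+)\lesssim e^{-\Lambda\lambda}$ by Chernoff's bound. By Lemma A.2(ii), the second term has mean square at most

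$$nq^{k_+}\le(e^2/\kappa)^\lambda(3\kappa)^{(1+\delta)\lambda}\le(9e^2\kappa^\delta)^\lambda\le e^{-10\lambda}.$$

Call a path good if the second term has square at most $e^{-\lambda}$ on all $d$ of its edges. By Markov's inequality, the random path is good with probability at least $1-e^{-8\lambda}$. Along a good path, $1-\sigma_{t-1}^2\lesssim e^{-\Lambda\lambda}$.

If $\mu_{t-1}$ vanishes somewhere on a good path, let $z$ be such a point. Otherwise (11) applies with $\omega=e^{-8\lambda}$. Since $\Lambda\le\rho/2$ for $\rho\in[1,3]$, it gives $\int|\mu_{t-1}|d\nu_s\lesssim e^{-\Lambda\lambda}$. By Markov's inequality, some good path then starts at a vertex $z$ with $|\mu_{t-1}(z)|\lesssim e^{-\Lambda\lambda}$.

In either case, $\beta\sqrt{v_t}\ge\beta\sigma_{t-1}(z)-|\mu_{t-1}(z)|$ proves (12). Including the $n_0$ initial steps, we get

$$\sum_{t\le n}(1-v_t)\lesssim Ne^{-\eta\lambda}.$$

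For small $\kappa$, the rank of $P_{\le k_-}$ is at most $(4e/\kappa)^{(1-\delta)\lambda}\le Ne^{-\lambda}$. So (2) and (3) give

$$\sum_t\|P_{\le k_-}\phi_t\|^2\le2(1+\sigma^2)\operatorname{rank}P_{\le k_-}+2\sum_t(1-v_t)\lesssim Ne^{-\eta\lambda}.$$

For $j\ge k_-$ we have $p_{j+1}(\theta_t)\le4p_j(\theta_t)$, because $\theta_t\le3\lambda$. Hence $\|W\phi_t\|^2\lesssim\|P_{\le k_-}\phi_t\|^2$. Using (2) and (3) again,

$$\operatorname{tr}(WQ_n)\le2\sigma^{-2}\sum_t\big(\|W\phi_t\|^2+1-v_t\big)\lesssim Ne^{-\eta\lambda}.$$

Criterion (9) completes (b).

**Step 6: Part (c).** Now $\rho=1$ and $\lambda\le d^{1/3}$. Every query has $\theta_t\le\lambda$, so $\|P_{\le k}\phi_t\|\to1$ uniformly in (10). Some $t\in(n_0,n]$ therefore has $v_t=o(1)$, at a deterministic rate. Since $z_t$ maximizes the acquisition function,

$$|\mu_{t-1}|\ge\beta\sigma_{t-1}-o(1)\quad\text{throughout the TR}.\tag{13}$$

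Let $F=\sigma_{t-1}^2$. The first and second derivatives of $\phi$ along a unit direction have norms $1$ and $\sqrt3$. Hence $|\nabla F|\le2$ and $|\partial_i^2F|\le6$. Edges have length $2\sqrt\kappa$. Writing $z^{(i)}$ for the neighbor of a vertex $z$ in direction $i$, Taylor's formula gives

$$L^2:=\max_z\sum_i\big(F(z)-F(z^{(i)})\big)^2=O(\kappa+d\kappa^2)=O(d^{-1/3}).$$

On the discrete cube, such a bound implies $\nu_s(F<\int Fd\nu_s-y)\le e^{-y^2/L^2}$ for all $y>0$ (Boucheron et al., 2013, Theorem 5.3).

Fix $c>0$, and suppose that $\mathcal E$ holds and $\int Fd\nu_s\ge c$. For large $d$, with probability at least $1-1/d$, every vertex of the random path has $F\ge c/2$. The Lipschitz bound and (13) then give $|\mu_{t-1}|\ge\beta\sqrt c/4$ along the entire path.

This keeps $\int|\mu_{t-1}|d\nu_s$ bounded away from zero. It also rules out a sign change on such paths, so (11) with $\omega=1/d$ forces that integral to zero. The contradiction shows that $\int\sigma_n^2d\nu_s\le\int Fd\nu_s\to0$ on $\mathcal E$.

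Finally, $|z|^2$ has mean $\lambda$ under both $\nu_s$ and $\mathcal U$. Lemma A.2(i) gives

$$\int\sigma_n^2\,d\mathcal U=\int\sigma_n^2\,d\nu_s+O(\lambda/\sqrt d)\to0\quad\text{on }\mathcal E,$$

and Lemma A.1 gives $R_n\to0$. ∎
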